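\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\indep}{\perp\!\!\!\perp}
\allowdisplaybreaks

\title{The Multiplicative Instrumental Variable Model for Missing Data:\\ A Short Proof by Conditional Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable (IV) can correct for outcomes missing not-at-random when the probability of nonresponse is the product of an instrument factor and a latent factor. For instruments of general type, \citet{zhang} identified the nonrespondent mean by a generalized Wald ratio, gave its influence function, and computed the second-order remainder of the associated estimator. This note gives a short, self-contained proof of all three theorems. The main step is an exact identity, valid outside the model as well, which follows from the symmetry of a conditional covariance. It yields the influence function without differentiating any regression or ratio and without decomposing the score. The remainder takes two conditional expectations. One of its five terms is identically zero, and the other four combine into a single product of errors.
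\end{abstract}

\section{Introduction}

When nonresponse depends on unmeasured causes of the outcome, the observed data alone do not determine the outcome mean. One remedy, going back to \citet{heckman} and developed by \citet{tw} and \citet{sun}, uses a variable that affects response but is unrelated to the outcome. Point identification then needs one more restriction. \citet{liu} proposed, for treatment effects, that the instrument and the hidden confounder enter the selection probability multiplicatively, and \citet{lee} treated nonlinear functionals under that condition. Both papers take the instrument to be binary. \citet{zhang} carried the model to missing data with polytomous, continuous or multivariate instruments. Their main result is the influence function (IF) in their Theorem~2, which comes with an identification formula (Theorem~1) and a remainder formula (Theorem~3).

The usual way to obtain such an IF is to differentiate the identifying functional along a submodel and represent each piece through a conditional score; see \citet{quasi} for a recent multiplicative example. Here that means differentiating four regressions, a quotient of their contrasts, and the law of the instrument and covariates among nonrespondents, and then recombining the pieces. The derivative rules reviewed by \citet{kennedy} shorten this calculation but involve the same pieces. One can also pass from an orthogonal moment equation to an IF by the general theory of \citet{ckb}, which requires the nuisance functions to vary smoothly along the submodel.

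The proof in this note avoids those derivatives. The change in the functional between the true law and another law is written exactly as the mean, under the second law, of a variable that has mean zero under the first. As the laws approach each other, that variable tends to the IF.

Several ingredients are known. The factorization used for identification is the idea of \citet{liu}, and no novelty is claimed for that step. The resulting conditional moment restriction is of the kind used by \citet{robins}. \citet{czc}, the closest work for general instruments, solve such restrictions by ratios of conditional covariances and also consider multiplicative instruments. Corrections of the form ``weight times residual'' appear in \citet{newey} and \citet{st}, and a remainder equal to one product of errors is the mixed bias property studied by \citet{rsr}. The contribution here is to apply the covariance identity of Lemma~\ref{lem:cov} at the perturbed law while keeping the residual of the true law. The supplement of \citet{zhang} was not available to me, so the comparison above is with the established methods and not with its text. No result from these papers is used in the proofs.

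Section~\ref{sec:model} sets out the model. Section~\ref{sec:general} states the three theorems, numbered as in \citet{zhang}, and the two lemmas behind them. Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material that follows.

\section{Multiplicative Selection Model}
\label{sec:model}

\subsection{Notations and Assumptions}

The observation $O=(X,RY,R,Z)$ has law $P$. It consists of covariates $X$, an instrument $Z$ of any type, a response indicator $R$, and the outcome $Y$ when $R=1$. Fix an integrable function $H=h(Y;\psi_0)$ of the outcome. The target is $\beta=\EE(H\mid R=0)$. Throughout, there is a latent variable $U$ with the following properties.

\begin{assumption}[weak ignorability]\label{a1}
$Y\indep (Z,R)\mid U,X$.
\end{assumption}
\begin{assumption}[conditional independence]\label{a2}
$U\indep Z\mid X$.
\end{assumption}
\begin{assumption}[multiplicative selection and relevance]\label{a3}
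$\PP(R=0\mid Z,U,X)=e^{\alpha_z(Z,X)}e^{\alpha_u(U,X)}<1$, and $\alpha_z(\cdot,x)$ is injective for every $x$.
\end{assumption}

With the exception of $w$ and $\Psi$, the notation is that of \citet{zhang}:
\begin{align*}
\pi(Z,X)&=\EE(R\mid Z,X), & \pi(X)&=\EE(R\mid X), & \delta^R&=\pi(Z,X)-\pi(X),\\
\mu(Z,X)&=\EE(RH\mid Z,X), & \mu(X)&=\EE(RH\mid X), & \delta^Y&=\mu(Z,X)-\mu(X),\\
\pi_0&=\PP(R=0), & \delta(Z,X)&=\delta^Y/\delta^R, & \Psi(P)&=\EE\{\delta(Z,X)\mid R=0\},\\
g(Z,X)&=\frac{1-\pi(Z,X)}{\pi_0\,\delta^R}, & g(X)&=\EE\{g(Z,X)\mid X\}, & w&=g(Z,X)-g(X).
\end{align*}
The arguments $(Z,X)$ of $\delta^R$, $\delta^Y$ and $w$ are suppressed. A subscript $Q$, a subscript $t$, or a hat marks the same quantity computed under a law $Q$, $P_t$, or $\hat P$. Unmarked expectations are under the true law.

Call a law of $O$ \emph{admissible} if these objects exist: $\delta^R\neq0$ almost surely, $RH$ and $(1-R)\delta(Z,X)$ are integrable, and $g(Z,X)$ is integrable given $X$. An admissible law need not come from the model. The formulas of \citet{zhang} presuppose that $P$ is admissible, and this is assumed below. The condition on $g$ is not needed for Theorem~\ref{thm:id}.

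\section{Identification and Estimation for General Instrumental Variables}
\label{sec:general}

\subsection{Identification of the Functional}

The model enters only through the first lemma. It says that, at each value of $X$, the points $(\pi(z,X),\mu(z,X))$ lie on a line.

\begin{lemma}\label{lem:line}
There are functions $c(X)$ and $\delta(X)$ such that
\begin{equation}\label{eq:line}
\mu(Z,X)=c(X)+\delta(X)\pi(Z,X),\qquad \EE\big[(1-R)\{\delta(X)-\beta\}\big]=0.
\end{equation}
\end{lemma}

The generalized Wald ratio is the slope of this line.

\begin{theorem}\label{thm:id}
Almost surely $\delta(Z,X)=\delta(X)$, and $\beta=\EE\{\delta(Z,X)\mid R=0\}$.
\end{theorem}

By \eqref{eq:line} and Theorem~\ref{thm:id}, the residual $\varepsilon=RH-c(X)-\delta(X)R$ satisfies
\begin{equation}\label{eq:eps}
\varepsilon=RH-\mu(Z,X)-\delta(Z,X)\{R-\pi(Z,X)\},\qquad \EE(\varepsilon\mid Z,X)=0.
\end{equation}

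\subsection{Influence Function of the Functional}

The second lemma makes no use of the model. It expresses the Wald functional through the residual from an arbitrary line.

\begin{lemma}\label{lem:cov}
For every admissible law $Q$ and all functions $a(X)$ and $b(X)$,
\begin{equation}\label{eq:cov}
\Psi(Q)=\EE_Q\Big[w_Q\{RH-a(X)-b(X)R\}+\frac{1-R}{\pi_{0,Q}}\,b(X)\Big],
\end{equation}
provided the integrand is $Q$-integrable.
\end{lemma}

An IF is a mean-zero function $\phi\in L^2(P)$ such that the parameter has derivative $\EE(\phi S)$ along each regular submodel with score $S$. The statement in \citet{zhang} leaves regularity implicit. Here a \emph{regular submodel} is a family of admissible laws $dP_t=L_t\,dP$, with $L_t>0$ and $L_0=1$, such that as $t\to0$:
\begin{enumerate}
\item[(i)] $(\sqrt{L_t}-1)/t\to S/2$ in $L^2(P)$;
\item[(ii)] $w_t\to w$ in probability, and the variables
\[
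f_t=w_t\,\varepsilon+\frac{1-R}{\pi_{0,t}}\{\delta(X)-\beta\}
\]
have bounded second moments under $P$ and under $P_t$.
\end{enumerate}
In $f_t$, the quantities $\varepsilon$, $\delta(X)$ and $\beta$ keep their values at $P$. Condition (i) defines the score. Condition (ii) takes the place of the customary permission to differentiate under the integral sign, and asks only for continuity and bounded moments. Section~\ref{s:reg} verifies it for the standard submodels.

\begin{theorem}\label{thm:if}
Let
\[
\phi(\beta,O,P)=\{g(Z,X)-g(X)\}\big[RH-\mu(Z,X)-\delta(Z,X)\{R-\pi(Z,X)\}\big]+\frac{1-R}{\pi_0}\{\delta(Z,X)-\beta\}
\]
have finite variance. Then $\EE\phi=0$, and along every regular submodel
\[
\frac{d}{dt}\Psi(P_t)\Big|_{t=0}=\EE(\phi S).
\]
In particular, $\phi$ is an influence function of $\beta$ in the multiplicative selection model.
\end{theorem}

The laws $P_t$ with $t\ne0$ may lie outside the model. The theorem therefore covers both $\beta$ in the semiparametric model and, at $P$, the functional $\Psi$ in the nonparametric model.

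\begin{corollary}\label{cor:bin}
If $Z$ is binary and $\rho_z(X)=\PP(Z=z\mid X)$, then
\[
\phi=\frac{2Z-1}{\rho_Z(X)}\,\frac{1-\pi(X)}{\pi_0\{\pi(1,X)-\pi(0,X)\}}\big[RH-\mu(0,X)-\delta(X)\{R-\pi(0,X)\}\big]+\frac{1-R}{\pi_0}\{\delta(X)-\beta\}.
\]
\end{corollary}

Now let $\hat P$ be an admissible fitted law, write $\hat\phi=\phi(\beta,O,\hat P)$, and let $P_n$ be the empirical law. When $\hat\pi_0$ is the sample proportion of nonrespondents, the IF-based estimator solves $P_n\phi(\hat\beta_{IF},O,\hat P)=0$, so that
\[
\hat\beta_{IF}-\beta=P_n\hat\phi=P_n\phi+(P_n-P)(\hat\phi-\phi)+\EE\hat\phi .
\]
The remainder, written $R(\hat P,P)$ in \citet{zhang}, is thus $\Rem=\EE\hat\phi$, with the fitted quantities held fixed. Their formula is stated for a fitted ratio $\hat\delta(Z,X)=\hat\delta(X)$ that, like the true ratio, does not depend on $Z$. Section~\ref{s:z} treats the other case. Put
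\[
\Delta=\hat\delta(X)-\delta(X),\qquad D=\EE_{\hat P}\{\hat g(Z,X)\mid X\}-\EE\{\hat g(Z,X)\mid X\}.
\]

\begin{theorem}\label{thm:rem}
Whenever the expectations involved are finite,
\begin{align*}
\Rem={}&\EE\Big[\frac{1}{\hat\pi_0}\,\Delta\,\{\hat\pi(Z,X)-\pi(Z,X)\}\Big]
+\EE\big[\hat g(Z,X)\,\Delta\,(\hat\delta^R-\delta^R)\big]
+\EE\big[\delta^R\Delta D\big]\\
&+\EE\big[\{\hat\mu(X)-\mu(X)\}D\big]
-\EE\big[\hat\delta(X)\{\hat\pi(X)-\pi(X)\}D\big].
\end{align*}
Moreover, the third term is zero.
\end{theorem}

The formula printed in \citet{zhang} has $\pi_0$ in the first term and is the case $\hat\pi_0=\pi_0$. In general the two expressions differ by the third-order quantity
\[
(\hat\pi_0^{-1}-\pi_0^{-1})\,\EE[\Delta\{\hat\pi(Z,X)-\pi(Z,X)\}].
\]
This is $o_P(n^{-1/2})$ if $\hat\pi_0$ is a sample proportion and $\EE|\Delta|=o_P(1)$. Their binary formula displays an $o_P(n^{-1/2})$ term explicitly.

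\begin{corollary}\label{cor:mr}
In the setting of Theorem~\ref{thm:rem}, $\Rem=0$ if any one of the following sets is fitted correctly:
\begin{enumerate}
\item $\delta(X)$, $\mu(X)$ and $\pi(X)$;
\item $\pi(Z,X)$ and the law of $Z$ given $X$;
\item $\delta(X)$ and the law of $Z$ given $X$.
\end{enumerate}
Let $\hat\varepsilon$ be the residual \eqref{eq:eps} computed under $\hat P$. If $w,\hat w,\varepsilon,\hat\varepsilon\in L^2(P)$, then, whether or not any fit is correct,
\[
\Rem=\hat\pi_0^{-1}\,\EE\big[(\hat\pi_0\hat w-\pi_0w)(\hat\varepsilon-\varepsilon)\big].
\]
\end{corollary}

\section{Discussion}
\label{sec:disc}

The argument never distinguishes between binary, polytomous and continuous instruments. Within the model, it uses only two properties of the weight:
\begin{equation}\label{eq:bal}
\EE(w\mid X)=0,\qquad \EE(wR\mid X)=\{1-\pi(X)\}/\pi_0 .
\end{equation}
The second holds because $\EE(wR\mid X)=\EE\{g(Z,X)\delta^R\mid X\}$. For any function $w$ of $(Z,X)$ with these properties, \eqref{eq:line} gives
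\[
\EE[w\{RH-a(X)-b(X)R\}\mid X]=\{\delta(X)-b(X)\}\{1-\pi(X)\}/\pi_0,
\]
so the right side of \eqref{eq:cov} equals $\beta$.

This matters because admissibility does not follow from Assumption~\ref{a3}. Take no covariates, $Z$ uniform on $(0,1)$, and $\PP(R=0\mid Z,U)=(1+Z)/4$. Then $g(Z)$ is proportional to $(1+Z)/(1-2Z)$ and has no mean, so the formula in Theorem~\ref{thm:if} is undefined. The weight
\[
w^*=\frac{\{1-\pi(X)\}\,\delta^R}{\pi_0\,\EE\{(\delta^R)^2\mid X\}},
\]
which is of the kind used by \citet{czc}, still satisfies \eqref{eq:bal}. For submodels inside the model, the proof of Theorem~\ref{thm:if} applies with $w^*$ in place of $w$, including in condition (ii). No claim of semiparametric efficiency is made for either weight.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Sections~\ref{s:id}--\ref{s:rem} contain the whole proof of the three theorems. The later sections prove the corollaries and side remarks.

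\subsection{Proof of Lemma~\ref{lem:line} and Theorem~\ref{thm:id}}
\label{s:id}

Assumptions~\ref{a1} and~\ref{a2} give $(Y,U)\indep Z\mid X$. Assumptions~\ref{a1} and~\ref{a3} give $\PP(R=0\mid Y,U,Z,X)=e^{\alpha_z}e^{\alpha_u}$. Hence
\[
\EE\{(1-R)H\mid Z,X\}=e^{\alpha_z}\EE(He^{\alpha_u}\mid X),\qquad 1-\pi(Z,X)=e^{\alpha_z}\EE(e^{\alpha_u}\mid X).
\]
With $\delta(X)=\EE(He^{\alpha_u}\mid X)/\EE(e^{\alpha_u}\mid X)$, this says
\[
\EE\{(1-R)H\mid Z,X\}=\delta(X)\{1-\pi(Z,X)\}.
\]
Taking expectations gives the second equation in \eqref{eq:line}. Subtracting the display from $\EE(H\mid Z,X)=\EE(H\mid X)$ gives the first, with $c(X)=\EE(H\mid X)-\delta(X)$.

Centering the first equation in \eqref{eq:line} given $X$ yields $\delta^Y=\delta(X)\delta^R$. Thus $\delta(Z,X)=\delta(X)$, and the second equation becomes $\beta=\Psi(P)$. \qed

\subsection{Proof of Lemma~\ref{lem:cov} and Theorem~\ref{thm:if}}

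For the lemma, compute everything under $Q$ and drop the subscript. The variable $V=RH-a(X)-b(X)R$ satisfies
\[
\EE(V\mid Z,X)-\EE(V\mid X)=\delta^Y-b(X)\delta^R=\delta^R\{\delta(Z,X)-b(X)\}.
\]
Now $\EE(wV\mid X)$ is the covariance of $g(Z,X)$ and $\EE(V\mid Z,X)$ given $X$, and a covariance may be computed by centering either factor. Centering the second,
\[
\EE(wV\mid X)=\EE\big[g(Z,X)\,\delta^R\{\delta(Z,X)-b(X)\}\mid X\big]
=\EE\Big[\frac{1-R}{\pi_0}\{\delta(Z,X)-b(X)\}\Bigm| X\Big].
\]
Admissibility makes these conditional expectations finite. Move the term in $b$ to the left and average over $X$ to obtain \eqref{eq:cov}.

For the theorem, \eqref{eq:eps} shows that $\phi=f_0$. Lemma~\ref{lem:cov} with $Q=P_t$, $a=c$ and $b=\delta$ gives $\EE_tf_t=\Psi(P_t)-\beta$. Since $w_t$ is a function of $(Z,X)$, equations \eqref{eq:line} and \eqref{eq:eps} give $\EE f_t=0$ for every $t$. Therefore
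\[
\frac{\Psi(P_t)-\Psi(P)}{t}=\frac{\EE_tf_t-\EE f_t}{t}
=\EE\Big[f_t\big(\sqrt{L_t}+1\big)\cdot\frac{\sqrt{L_t}-1}{t}\Big]\longrightarrow\EE(\phi S).
\]
The limit is the standard one for differentiating a mean. The first factor is bounded in $L^2(P)$ and tends to $2\phi$ in probability, hence weakly in $L^2(P)$, while the second tends to $S/2$ in norm. Finally, for submodels inside the model, $\Psi(P_t)$ is the nonrespondent mean by Theorem~\ref{thm:id}. \qed

\subsection{Proof of Theorem~\ref{thm:rem}}
\label{s:rem}

Since $\hat\delta^Y=\hat\delta(X)\hat\delta^R$, the fitted residual is $\hat\varepsilon=RH-\hat\mu(X)-\hat\delta(X)\{R-\hat\pi(X)\}$. Since $\delta^Y=\delta(X)\delta^R$,
\[
\EE(\hat\varepsilon\mid Z,X)=-\Delta\delta^R-B,\qquad\text{where } B=\hat\mu(X)-\mu(X)-\hat\delta(X)\{\hat\pi(X)-\pi(X)\}.
\]
By \eqref{eq:line}, $\beta$ may be replaced by $\delta(X)$ in $\EE\hat\phi$. Condition first on $(Z,X)$, and then on $X$ using $\EE(\delta^R\mid X)=0$ and $\EE(\hat w\mid X)=-D$:
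\begin{align}
\Rem&=\EE\Big[\frac{1-\pi(Z,X)}{\hat\pi_0}\,\Delta-\hat w\,(\Delta\delta^R+B)\Big]\label{eq:rem}\\
&=\EE\Big[\Delta\Big\{\frac{1-\pi(Z,X)}{\hat\pi_0}-\hat g(Z,X)\delta^R\Big\}+BD\Big].\nonumber
\end{align}
Adding $0=\hat g(Z,X)\hat\delta^R-\{1-\hat\pi(Z,X)\}/\hat\pi_0$ inside the braces produces the first two terms of the theorem. The last two are $\EE(BD)$. The third is zero because $\Delta D$ is a function of $X$ and $\EE(\delta^R\mid X)=0$. \qed

\subsection{Proof of the Corollaries}

For binary $Z$, the first equation in \eqref{eq:bal} forces $w=k(X)(2Z-1)/\rho_Z(X)$ for some $k$. The second gives $k(X)\{\pi(1,X)-\pi(0,X)\}=\{1-\pi(X)\}/\pi_0$. Also $c(X)=\mu(0,X)-\delta(X)\pi(0,X)$ by \eqref{eq:line}. Substituting in $\phi=f_0$ proves Corollary~\ref{cor:bin}.

In Corollary~\ref{cor:mr}, the first case has $\Delta=B=0$ and the third has $\Delta=D=0$. The second has $\hat\pi(Z,X)=\pi(Z,X)$, $\hat\delta^R=\delta^R$ and $D=0$. In each case the remainder vanishes. For the product formula, Lemma~\ref{lem:cov} with $Q=P$ and the fitted line gives $\EE[(1-R)\{\hat\delta(X)-\beta\}]=-\pi_0\EE(w\hat\varepsilon)$. Hence $\hat\pi_0\Rem=\EE[(\hat\pi_0\hat w-\pi_0w)\hat\varepsilon]$, and $\varepsilon$ may be subtracted from $\hat\varepsilon$ by \eqref{eq:eps}. \qed

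\subsection{Regular Submodels}
\label{s:reg}

Suppose that (i) holds and $|\delta^R_t|\ge\kappa>0$ for small $t$. Then $g_t$ and $w_t$ are uniformly bounded, and $L_t\to1$ in $L^1(P)$. If $V_t\to V$ in probability and the $V_t$ are uniformly bounded, Bayes' formula gives
\[
\EE_t(V_t\mid\cdot)=\EE(L_tV_t\mid\cdot)/\EE(L_t\mid\cdot)\longrightarrow\EE(V\mid\cdot)
\]
in probability. Applying this to $R$ and then to $g_t(Z,X)$ shows that $w_t\to w$. So (ii) holds as soon as the fixed functions $\varepsilon$ and $\delta(X)$ have bounded second moments along the submodel.

In particular, suppose $|\delta^R|\ge\kappa$ and $\EE H^2<\infty$, and take $L_t=1+tS$ with $S$ bounded and of mean zero. Conditional probabilities move by $O(t)$ uniformly, so $|\delta_t^R|\ge\kappa/2$ and $P_t$ is admissible for small $t$. The functions $\delta(X)=\delta^Y/\delta^R$ and $\varepsilon$ are in $L^2(P)$, and $L_t\le2$ for small $t$. Every such submodel is therefore regular. Their scores are dense among mean-zero functions in $L^2(P)$, so in this case $\phi$ is the unique nonparametric IF of $\Psi$ at $P$.

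\subsection{Fitted Ratios That Depend on the Instrument}
\label{s:z}

If $\hat\delta(Z,X)=\hat\delta^Y/\hat\delta^R$ varies with $Z$, the derivation of \eqref{eq:rem} is unchanged, with $\hat\delta(Z,X)$ in place of $\hat\delta(X)$ in $\Delta$ and $B$. Write $B=B_0-\Delta\{\hat\pi(X)-\pi(X)\}$, where $B_0=\hat\mu(X)-\mu(X)-\delta(X)\{\hat\pi(X)-\pi(X)\}$. Suppose the fitted law of $Z$ given $X$ has density $\ell$ relative to the true one. Then
\[
\EE(\ell\Delta\hat\delta^R\mid X)=\EE_{\hat P}\{\hat\delta^Y-\delta(X)\hat\delta^R\mid X\}=0.
\]
So, when the expectations are finite, \eqref{eq:rem} equals the first two terms of Theorem~\ref{thm:rem} plus
\[
\EE(B_0D)+\EE\big[\hat w\,\Delta\{\hat\pi(X)-\pi(X)\}\big]+\EE\big[\hat g(X)\,\Delta\,(\delta^R-\ell\hat\delta^R)\big].
\]
Each term is again a product of two estimation errors.

\end{document}
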